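# The Price of Stochastic Mismatch in Model-Driven Lossless Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Compression with a language model requires the decoder to reproduce the encoder's predictions, which different machines do only approximately. Existing mismatch-tolerant codes need a hard bound on the discrepancy. Adler and Tang asked what can be done when the bound is only statistical, and how much extra length is unavoidable. We answer both questions up to absolute constants for decoders that make at most two model calls per token on average. Suppose the relative discrepancies are dominated by independent copies of an arbitrary random variable $\Delta\in[0,1]$, and the decoder makes $1+\eta$ calls per token, with $0\le\eta\le1$. For every alphabet, the optimal loss per token is of order

$$\int_0^1\sqrt{\mathbb P(\Delta>s)}\,ds\;+\;\inf\big\{r>0:\ \mathbb E[\Delta^2;\Delta>r]\le\eta r^2\big\}.$$

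A polynomial-time code with a backtracking decoder attains this loss. The lower bound holds for all codes, already under independent symmetric logit noise. In particular, large errors of frequency $\alpha$ cost order $\sqrt\alpha$ for every fixed $\eta>0$, although a decoder with unlimited calls pays only $O(\alpha)$.

## 1 Introduction

### 1.1 Mismatch-Tolerant Compression

A model-driven compressor aims to spend $\ln(1/p)$ nats on a token to which its model assigns probability $p$. Arithmetic coding achieves this if both ends compute identical predictions. Floating-point inference does not guarantee that, and one wrongly decoded token corrupts every later context.

Adler & Tang (2026a) formalized this problem and introduced PMATIC, which tolerates logit errors of size $\varepsilon$. Under a uniformity assumption, it loses $O(\sqrt{\varepsilon\log(1/\varepsilon)})$ on each bit of a token's binary label. Adler & Tang (2026b) improved its quantizer, and Hu & Tang (2026) gave a different code for larger discrepancies. All three guarantees require the error bound to hold at every token.

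The measurements of Adler & Tang (2026a) suggest that real discrepancies have a distribution rather than a ceiling. That paper leaves open the design of codes for stochastically bounded mismatch, the fundamental limit on the added length, and possible uses for reproducibility.

### 1.2 Rare Errors and Backtracking

The fundamental limit depends on how often the decoder may run the model. With exponentially many calls, it can find the most likely message consistent with a hash. This is the approach of compression with uncertain priors [Juba et al. (2011); Braverman & Juba (2018)], and it loses at most the *mean* mismatch per token. Inference dominates the cost of decompression, however, so the regime of interest is close to one call per token.

Suppose large errors occur with frequency $\alpha$, and the encoder inserts a short check every $m$ tokens. When a check fails, the decoder has about $m$ places at which to try another token, and each trial takes about $m$ calls. This suggests $\alpha m^2$ extra calls per token, and hence a loss of $\sqrt{\alpha/\eta}$ for a budget of $\eta$ extra calls. We prove that no code improves on this order, and we determine the corresponding law for every mismatch distribution.

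Our code combines several known tools. It describes a sampler seed instead of a token, as in functional representations [Li & El Gamal (2018)] and coding with causal side information [Weissman & El Gamal (2006)]. The sampler is the Gumbel-max race, whose stability is studied by Daliri et al. (2024). Seeds are delivered by polar channel simulation [Sriramu et al. (2024)]. The decoder is a stack algorithm [Zigangirov (1966); Jelinek (1969)], a method applied to source coding with side information by Palaiyanur & Sahai (2007).

Square roots of probabilities also appear in the cutoff rate of sequential decoding [Jacobs & Berlekamp (1967); Arıkan (1996)], and we borrow the view of decoding as guessing [Massey (1994); Arıkan (1996)]. Those bounds do not give our result, because here the code itself determines which perturbations cause errors. The main new step is a rigidity lemma. It shows that any short code that is cheap to decode must often make a nearly deterministic decision that depends on the current prediction.

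### 1.3 Contributions

- *Limit:* Theorem 1 gives the optimal loss for every mismatch distribution on $[0,1]$ and every budget between one and two calls per token. Its constants are independent of the distribution, the budget and the alphabet.
- *Algorithm:* Backtracking Race Coding (BRACE) attains this loss on every individual message in expected polynomial time (Theorem 2).
- *Converse:* The matching lower bound holds separately for every symmetric law of bounded independent logit noise (Theorem 3).
- *Reproducibility:* The same analysis gives the optimal order of the log needed to replay sampled text on another machine (Corollary 1).

## 2 Problem Statement

Let $\mathcal A$ be an alphabet of size $K\ge2$. A message is a string $x\in\mathcal A^n$ with prefixes $x^i$, and $n$ is known to both sides. Lengths are in nats unless stated otherwise. The letters $c,C$ denote positive absolute constants that may change from line to line.

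As in arithmetic coding and PMATIC, the encoder receives $x$ and its model's predictions $p(1),\dots,p(n)$ along $x$. It outputs a word of a prefix-free code. The decoder may *call* its own model on a context $y$ to obtain a prediction $q(y)$. All predictions are strictly positive, and repeating a call gives the same answer.

A nonempty context may be called only after its parent, so one call is one token of inference. A call is *wasted* if its context is not a prefix of $x$. There are at most $n$ other calls. The two sides share randomness that is independent of the message and the models.

### 2.1 The Stochastic Prediction Mismatch Setting

We measure mismatch by

$$d(p,q):=\max_{j,k\in\mathcal A}\frac{p_jq_k}{p_kq_j}-1 .$$

If the logits differ by at most $\varepsilon$ in each coordinate, then $d(p,q)\le e^{2\varepsilon}-1$.

**Definition 1.** Fix $x$ and $p(1),\dots,p(n)$. A random decoder model $q$ is *stochastically bounded* by a random variable $\Delta\ge0$ if it can be coupled with independent copies $\Delta_1,\dots,\Delta_n$ of $\Delta$ so that $d(p(i),q(x^{i-1}))\le\Delta_i$ for all $i$.

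The directions of the errors are unrestricted, as are the predictions at wrong contexts. A constant $\Delta$ gives bounded mismatch.

A loss $R\ge0$ is *achievable with waste $\eta$* if there are codes with the following properties, uniformly over messages, encoder predictions and stochastically bounded decoder models:

- the expected length is at most $\sum_i\ln(1/p(i)_{x_i})+Rn+o(n)$;
- the expected number of wasted calls is at most $\eta n+o(n)$;
- the probability of not recovering all of $x$ is $o(1)$.

Let $R^*(\eta)$ be the infimum of these losses. With $F(s):=\mathbb P(\Delta>s)$, define

$$\Lambda:=\int_0^\infty\!\sqrt{F(s)}\,ds,\qquad \mathcal L(r):=\frac{\mathbb E[\Delta^2;\Delta>r]}{r^2},\qquad \rho(\eta):=\inf\{r>0:\mathcal L(r)\le\eta\}.$$

We will use the immediate scaling bound

$$\mathcal L(tr)\le\mathcal L(r)/t^2\qquad(t\ge1).\tag{1}$$

**Theorem 1.** *For every alphabet, every random variable $\Delta\in[0,1]$ and every $\eta\in[0,1]$,*

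$$c\,\big(\Lambda+\rho(\eta)\big)\le R^*(\eta)\le C\,\big(\Lambda+\rho(\eta)\big).$$

*For $\eta\ge1$, we have $c\Lambda/(\eta\ln 2\eta)\le R^*(\eta)\le C\Lambda$.*

The table lists some consequences for $0<\eta\le1$. Both $\Delta$ and the entries are capped at $1$, and the power-law constants depend on $a$.

| Mismatch | Order of $R^*(\eta)$ |
|---|---|
| Constant $\varepsilon$ | $\varepsilon$ |
| Gaussian tail of scale $\sigma$ | $\sigma\sqrt{\ln(2/\eta)}$ |
| Exponential tail of scale $\sigma$ | $\sigma\ln(2/\eta)$ |
| Tail $(\sigma/s)^a$, $a>2$ | $\sigma\eta^{-1/a}$ |
| Tail $(\sigma/s)^a$, $0<a<2$ | $\sigma^{a/2}\eta^{-1/2}$ |
| $1$ with probability $\alpha$, otherwise $0$ | $\sqrt{\alpha/\eta}$ |

Thus the loss stops being linear in the noise scale at tail index $2$. At that index, with $\eta=1$ and small $\sigma$, it has order $\sigma\ln(1/\sigma)$. This exceeds even the root-mean-square mismatch.

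## 3 The BRACE Algorithm

BRACE does not try to make the two sides agree on probabilities. The encoder sends seeds under which a sampler produces the message with some room to spare. The decoder runs that sampler with its own predictions and revisits close decisions when a check fails.

The parameters are a *margin* $\mu\in[0,1]$ and a *check rate* $r=1/\ell$, where $\ell$ is a positive integer. Assume $n\ge2$.

Both sides first replace each prediction $p$ by $(1-1/n)p+1/(nK)$. This adds at most $2$ nats to the ideal length. It does not increase $d$, since every ratio $p_k/q_k$ moves toward $1$, which lies between the extreme ratios.

Put $b:=\lceil\log_2(2Kn^2)\rceil$. The shared randomness supplies independent unit exponential *clocks* $\xi_k(y,u)$ for every token $k$, context $y$ and *seed* $u\in\{0,1\}^b$. It also supplies independent random hash functions. Table lookups and real arithmetic have unit cost.

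### 3.1 The BRACE Encoder

Let $S_i$ be the set of seeds for which the clocks at context $x^{i-1}$ satisfy

$$\frac{\xi_k}{p(i)_k}\ \ge\ (1+\mu)\,\frac{\xi_{x_i}}{p(i)_{x_i}}\qquad\text{for all }k\ne x_i.\tag{2}$$

The following lemma, proved in Appendix A, delivers a member of each set although the decoder does not know the sets.

**Lemma 1.** *There is an absolute $\gamma>0$ with the following property. Given nonempty $S_1,\dots,S_n\subseteq\{0,1\}^b$, an encoder with shared randomness can communicate some $U_1\in S_1,\dots,U_n\in S_n$ using a prefix-free code of expected length at most $\sum_i\ln(2^b/|S_i|)+Cbn^{1-\gamma}$. Both sides run in time polynomial in $n$ and $2^b$.*

The encoder proceeds as follows.

1. It sends a flag indicating whether some $S_i$ is empty. If so, it sends $x$ verbatim and stops.
2. It communicates $U_1,\dots,U_n$ by Lemma 1.
3. It sends a two-bit hash of $x^t$, called a *check*, for every multiple $t\le n$ of $\ell$.
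4. It sends an independent final hash of $x$ with $\lceil2\log_2n\rceil$ bits.

### 3.2 The BRACE Decoder

At a context $y$, the decoder uses $q=q(y)$ and the clocks $\xi_k=\xi_k(y,U_{|y|+1})$ to give each token the *gap*

$$g_k:=\frac{\xi_k/q_k}{\min_j\xi_j/q_j}-1.$$

Almost surely exactly one token, the *winner*, has gap zero. Put $F_\mu(s):=F(\mu+s)$, and define weights $w(0):=1$ and $w(g):=F_\mu(g)/2$ for $g>0$. The *score* of a string $y$ is $e^{r|y|}$ times the product of the weights of its tokens' gaps.

The decoder keeps a queue that initially holds the empty string. It repeatedly extracts a string of highest score.

- If the string has length $n$ and passes the final hash, the decoder outputs it.
- If it is shorter, the decoder calls the model on it and inserts every one-token extension that passes its checks.

## 4 Analysis

**Theorem 2.** *Let $\Delta\ge0$, not necessarily bounded, and suppose $r\ge8\int_0^\infty\sqrt{F_\mu}$. For every message and every stochastically bounded decoder model, BRACE errs with probability at most $C/n$. Its expected number of wasted calls is at most*

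$$\frac{Cn}{r^2}\int_0^\infty(r+s)F_\mu(s)\,ds,\tag{3}$$

*and its expected length is at most*

$$\sum_i\ln\frac1{p(i)_{x_i}}+(\mu+2r)n+Cn^{1-\gamma}\ln(nK).$$

*Its expected running time is polynomial in $n$ and $K$.*

### 4.1 Correctness

Condition on the models, on the $\Delta_i$, and on all $S_i$ being nonempty. The seeds depend on the clocks only through the sets $S_i$. Hence the clock vectors used at different contexts are independent. At a true context they are exponentials conditioned on (2), and elsewhere they are unconditioned.

Let $\mathsf A$ be Lebesgue measure on $(0,\infty)$ plus a unit atom at $0$.

**Lemma 2.** *Let $\Phi$ denote a nonnegative function.*

*(a) At a wrong context, $\mathbb E\sum_k\Phi(g_k)\le\int\Phi\,d\mathsf A$.*

*At a true context with $d(p,q)\le D$, let $v$ be the true token and $g^*$ its gap. Then:*

*(b) If $\Phi$ is nondecreasing, $\mathbb E\,\Phi(g^*)\le\Phi(0)+\int_0^{(D-\mu)_+}\Phi(s)\,ds$.*

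*(c) If $\Phi(g,s)$ is nondecreasing in $s$,*

$$\mathbb E\sum_{k\ne v}\Phi(g_k,g^*)\le\int\Big[(1+D)\Phi(g,0)+5\int_0^{(D-\mu)_+}\Phi(g,s)\,ds\Big]\mathsf A(dg).$$

*Proof.* For (a), the minimum of $\xi_j/q_j$ over $j\ne k$ is exponential with rate $1-q_k$. So $g_k$ has density $q_k(1-q_k)/(1+q_ks)^2\le q_k$ at $s>0$. Sum over $k$ and add the winner.

At a true context, $\tau:=\xi_v/p_v$ is exponential with rate $1+\mu(1-p_v)\ge1$. By memorylessness, $\xi_k=(1+\mu)p_k\tau+\xi_k'$ for $k\ne v$, where the $\xi'_k$ are fresh unit exponentials. Thus

$$z_k:=\frac{\xi_k/q_k}{\xi_v/q_v}=a_k\Big(1+\mu+\frac{\xi'_k}{p_k\tau}\Big),\qquad a_k:=\frac{p_kq_v}{q_kp_v}\ge\frac1{1+D}.$$

Put $u:=(D-\mu-s)_+$. If $g^*>s$, then some $z_k<1/(1+s)$, which forces $\xi'_k<p_k\tau u/(1+s)$. Therefore

$$\mathbb P(g^*>s\mid\tau)\le\min\{1,\ \tau u/(1+s)\}.\tag{4}$$

In particular $\mathbb P(g^*>s)\le u$. Integrating over the level sets of $\Phi$ gives (b).

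For (c), the winner contributes at most $\mathbb E\,\Phi(0,g^*)$, which (b) bounds. Let $g^*_{-k}\le g^*$ be the gap of $v$ when token $k$ is deleted. It does not depend on $\xi'_k$. If $k$ is not the winner, then $g^*=g^*_{-k}$ and $1+g_k=z_k(1+g^*_{-k})$. Given the other clocks, the last expression has density at most $(1+D)p_k\tau$. So the non-winners contribute at most

$$\int_0^\infty\mathbb E[(1+D)\tau\,\Phi(g,g^*)]\,dg.$$

The measure $\mathbb E[(1+D)\tau;\,g^*\in\cdot\,]$ has total mass at most $1+D$. By (4), its mass on $(s,\infty)$ is at most $(1+D)\min\{1,2u/(1+s)\}\le5u$, because $1+D\le2(1+s)+u$. This gives (c). ∎

Now average over the independent $\Delta_i$, and let $\mathsf B$ be $F_\mu(s)\,ds$ plus a unit atom at $0$. The measure in (b) averages to $\mathsf B$. The measure in (c) averages to at most $5\,\mathsf A\otimes\mathsf B$, since $\mathbb E\Delta\le\mu+\int F_\mu\le2$. Applying (b) to the indicator of $w=0$ also shows that true prefixes almost surely have positive score.

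**Counting wrong strings.** Consider the run that ignores the final hash and stops only when it extracts $x$. Fix $i$, and let $y$ be an extracted string of length $i+h$ whose first wrong token is at position $i$. Write $g_0,\dots,g_h$ for its gaps from position $i$ onward, and $g_0^*,g_1^*,\dots$ for those of $x$. We claim that for some $k\ge0$,

$$\max(g_0,g_0^*)>0,\qquad g_k^*>0,\qquad e^{rh}\prod_{j=0}^hw(g_j)\ge e^{rk}\prod_{j=0}^kw(g_j^*).\tag{5}$$

The first condition holds because there is only one winner. After $x^{i-1}$ is expanded, the queue always holds a true prefix of length at least $i$. When $y^i$ is extracted, that prefix must have a positive gap at or after position $i$, since otherwise it would outscore $y^i$. The same is then true of the prefix waiting when $y$ is extracted. Let $i+k$ be the position of its last positive gap. Zero gaps only raise the score, so (5) follows.

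A given wrong string of this length passes its checks with probability at most $4^{1-rh}\le4e^{-rh}$, independently of the gaps. For each $h$, at most one such string has $g_0=\dots=g_h=0$, and its existence requires $g_0^*>0$. These strings contribute at most $(C/r)\int F_\mu$ in total.

For the remaining strings, note that the event (5) is increasing in each $g_j^*$. By Lemma 2 and independence, the expected number of strings satisfying it is at most five times its measure under $\mathsf A^{h+1}\otimes\mathsf B^{k+1}$. Split this measure according to the sets

$$I=\{j:g_j>0\},\qquad J=\{j:g_j^*>0\}.$$

Both are nonempty, $k\in J$, and $0\in I\cup J$.

Let $\lambda(z):=|\{s>0:F_\mu(s)>z\}|$ and $V:=\int_0^\infty\lambda^2=2\int_0^\infty sF_\mu(s)\,ds$. For any $\theta>0$, Cauchy–Schwarz gives

$$\iint F_\mu(s')\,\mathbf 1[\theta F_\mu(s)\ge F_\mu(s')]\,ds\,ds'\le\iint\min\{\theta F_\mu(s),F_\mu(s')\}\,ds\,ds'=\int\lambda(z/\theta)\lambda(z)\,dz\le\sqrt\theta\,V.$$

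Apply this to one variable from $I$ and one from $J$, with $\theta$ the ratio of all the other factors in (5). Each remaining variable then contributes $\int\sqrt{F_\mu/2}$ or $\int\sqrt{2F_\mu}$, both at most $r/4$. The part indexed by $(I,J)$ therefore has measure at most

$$Ve^{r(h-k)/2}(r/4)^{|I|+|J|-2}.$$

The sum of $(r/4)^{|I|+|J|-2}$ over pairs with $0\in I$ is at most $e^{r(h+k)/4}$. Over pairs with $0\notin I$, for which $\{0,k\}\subseteq J$, it is at most $h(\mathbf 1[k=0]+r)e^{r(h+k)/4}$. Including the probability of passing the checks, the total is at most

$$20V\sum_{h,k\ge0}e^{-r(h+k)/4}\big(1+h\mathbf 1[k=0]+hr\big)\le CV/r^2.$$

Summing over $i$ shows that (3) bounds the expected number of wrong strings extracted.

For any nonincreasing $f\ge0$, the inequality $s\sqrt{f(s)}\le\int_0^s\sqrt f$ gives

$$2\int_0^\infty sf(s)\,ds\le\Big(\int_0^\infty\sqrt f\Big)^2.\tag{6}$$

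So (3) is $O(n)$, which bounds the running time. Each wrong string of length $n$ passes the final hash with probability at most $n^{-2}$. The error probability is therefore $O(1/n)$.

### 4.2 Compression Loss

Write $p=p(i)_{x_i}$. Each seed lies in $S_i$ independently with probability

$$\pi_i=\frac{p}{1+\mu(1-p)}\ge\frac p{1+\mu}.$$

Since $2^b\pi_i\ge n$, the verbatim case has probability at most $ne^{-n}$. When $S_i$ is nonempty,

$$\ln\frac{2^b}{|S_i|}\le\ln\frac{2^b+1}{|S_i|+1}+\frac2{|S_i|+1},$$

and the right side is always nonnegative. The binomial variable $|S_i|$ satisfies $\mathbb E[(2^b+1)/(|S_i|+1)]\le1/\pi_i$. By Jensen's inequality, the right side has mean at most $\ln(1/p)+\mu+2/n$. The hashes cost at most $2rn+O(\ln n)$. Lemma 1 completes the proof of Theorem 2. ∎

*Proof of the upper bounds in Theorem 1.* For $\mu=r$, the bound (3) is at most $Cn\mathcal L(r)$. Let $r_0$ be a sufficiently large constant multiple of $\Lambda+\rho(\eta)$.

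If $0<r_0\le1$, choose $\mu=r=1/\ell\in[r_0,2r_0]$. The loss is at most $6r_0$, and by (1) the waste is at most $\eta$. If $r_0=0$, let $r\to0$. If $r_0>1$, take $\mu=r=1$, so that $F_\mu=0$ and no call is wasted.

Finally, (6) gives $\mathbb E\Delta^2\le\Lambda^2$. Hence $\rho(1)\le\Lambda$, which covers $\eta\ge1$. ∎

## 5 The Lower Bound

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|\omega\|$ be the distance from $\omega$ to the nearest integer. Give each binary context $y$ an independent uniform *label* $\omega(y)\in\mathbb T$. The encoder's log-odds for token $1$ at $y$ are $\frac14-\|\omega(y)\|$, and the message $X$ is drawn from this model.

The decoder's model uses the labels $\omega(y)+N(y)$, where the $N(y)$ are independent copies of a symmetric variable $N\in[-\frac14,\frac14]$. In law, this adds $N$ to the log-odds and reflects the result at $\pm\frac14$. If $K>2$, the other tokens share probability $1/n$ equally in both models and never occur in $X$. This changes the ideal length by $O(1)$ and does not change $d$.

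**Theorem 3.** *Compute $\Lambda$, $\mathcal L$ and $\rho$ from $|N|$. Suppose a sequence of codes has loss $R$, waste $\eta$ and vanishing error on average over this source. With $T:=1+\eta$,*

$$R\ge\frac{c\Lambda}{T\ln2T}.$$

*If $\eta\le1$, then also $R\ge c\rho(\eta)$.*

Taking $N=\pm\Delta/4$ gives $d\le e^{\Delta/4}-1\le\Delta$. So Theorem 3 implies the lower bounds in Theorem 1.

To absorb $o(1)$ terms, we increase $R$ and $\eta$ by arbitrarily small amounts. For the increased values we prove $\Lambda\le CRT\ln2T$ and, when $T\le3$, $\mathcal L(CR)\le\eta$. The theorem follows by taking limits. We may assume $R\le1$ and that $N$ is not almost surely zero.

### 5.1 Reduction to Guessing

The log-odds have the same sign as $\cos2\pi\omega$. Hence

$$4c_0:=\mathbb E\big[(2X_i-1)\cos2\pi\omega(X^{i-1})\big]$$

is a positive absolute constant. Set $\beta:=\min\{c_0/2,1/64\}$.

**Separating the scales.** Write $N=\pm Q(U)$, with $U$ uniform on $(0,1]$ and $Q\ge0$ nonincreasing. For $j\ge1$, put $s_j:=Q(2^{1-j})$, and call the event $2^{-j}<U\le2^{1-j}$ *class $j$*. On class $j$ we have $s_j\le|N|\le s_{j+1}$. Consequently

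$$\Lambda\le2\sum_js_j2^{-j/2},\qquad\mathbb E[N^2;|N|>r]\le2\sum_{j:\,s_j>r}s_j^22^{-j}.$$

Form a set $\mathcal J$ by keeping the first index with $s_j>0$, and then repeatedly the first index at which $s_j$ is at least twice its last kept value. Put $\nu_j:=\beta2^{-j}$ for $j\in\mathcal J$ and $\nu_0:=1-\sum_{j\in\mathcal J}\nu_j$. Charging each discarded index to the preceding kept one gives

$$\Lambda\le C\sum_{j\in\mathcal J}s_j\sqrt{\nu_j},\qquad\mathbb E[N^2;|N|>2r]\le C\sum_{j\in\mathcal J:\,s_j>r}\nu_js_j^2.\tag{7}$$

The law of $N$ is a $\nu$-mixture of its conditional laws on the classes $j\in\mathcal J$ and a symmetric residual law. At each context, draw $N_0$ from the residual law, and draw each $N_j$ from class $j$ with the sign opposite to that of $N_0$. Here $N_0$ carries a fair sign even when it is zero. Then use $N_J$ for an independent index $J\sim\nu$.

Reveal all the $N_0$ and $N_j$ to the decoder, and let a call return the perturbed label itself. This can only help. After subtracting $N_0$, the decoder sees

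$$\tilde\omega(y)=\omega(y)+t_{J(y)}(y),\qquad t_0=0,\quad s_j\le|t_j(y)|\le\tfrac12\quad(j\in\mathcal J).$$

The possible jumps $t_j=N_j-N_0$ are known, but the index $J(y)$ is not.

**The two processes.** Let $\mathcal S$ consist of the codeword, all the code's randomness and the revealed variables. Define the *clean* and *noisy* letters

$$Y_i:=(\omega(X^{i-1}),X_i),\qquad\tilde Y_i:=(\tilde\omega(X^{i-1}),X_i).$$

The indices $J_i:=J(X^{i-1})$ are independent with law $\nu$, and independent of $(\mathcal S,Y)$. Labels off the true path are uniform and independent of all these variables.

Densities and entropies are taken relative to Lebesgue measure on labels and counting measure on tokens. Up to $O(1)$, $H(Y)$ is the expected ideal length, while $I(Y;\mathcal S)$ is at most the expected code length. Given $\mathcal S$ and the $J_i$, the map $Y\mapsto\tilde Y$ is a measure-preserving bijection. Therefore

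$$H(\tilde Y\mid\mathcal S)\ge H(Y\mid\mathcal S)\ge-Rn.\tag{8}$$

For either process, let $f_i$ be the conditional density of letter $i$ given $\mathcal S$ and the earlier letters of that process.

**Windows.** Fix $L$, take $n$ sufficiently large, and choose $a$ uniformly from $\{0,\dots,n-L-1\}$. All expectations include this choice. For $t\le L$, the *window tree* consists of the labels of the contexts $X^az$ with $|z|<t$.

A guesser sees $a$, $\mathcal S$, the first $a$ letters and the window tree. It ranks the $2^t$ continuations by posterior probability. Let $G_t$ be the rank of the true continuation $z_t^*$. For both the clean and the noisy version,

$$\mathbb E\,G_t\le T,\qquad\mathbb E\sum_{i=a+1}^{a+t}H(f_i)\ge-Rt.\tag{9}$$

The second inequality follows by averaging (8). Boundary terms are absorbed by the slack in $R$, since $H(f_i)\le\ln2$.

For the first, have the decoder finish by calling all proper prefixes of its output, which wastes nothing when it succeeds. A noisy guesser can simulate the decoder, supplying fresh uniform labels wherever it has no data. It lists the depth-$(a+t)$ descendants of $X^a$ in the order in which they are called. The simulation is exact until $X^{a+t}$ is called.

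The expected rank is thus at most $1$, plus the expected number of wasted calls at depth $a+t$, plus $2^t$ times the error probability. Averaging over $a$ gives the bound, and posterior ranking is at least as good. A clean guesser can add the noise itself.

### 5.2 Efficient Codes Are Rigid

For a density $f$ on $\mathbb T\times\{0,1\}$, write $f^x=f(\cdot,x)$ and $\phi=f^0+f^1$. Put $\psi(u):=\min\{u^2,|u|\}$ and

$$\operatorname{def}(f):=\int\psi(\phi-1)+\int\min\{f^0,f^1\}.$$

Call $f$ *$\kappa$-rigid* if $\operatorname{def}(f)\le\kappa$ and $\int(f^1-f^0)\cos2\pi\omega\,d\omega\ge c_0$. Under such a density, the label is nearly uniform and the token is nearly a nonconstant function of it.

**Lemma 3.** *Let $\kappa:=C_0RT\ln2T$ for a large absolute constant $C_0$. For either process, each position of the random window has a $\kappa$-rigid density with probability at least $c_0$.*

*Proof.* Let $M_t(z)$ be the product of the conditional letter densities along the continuation $z$, evaluated at the labels of the window tree. This is the joint density of the true continuation and the tree. So the tree has density $Z_t=\sum_{|z|=t}M_t(z)$, and the posterior is $\pi_t=M_t/Z_t$. A positive integer variable with mean at most $T$ has entropy at most $1+\ln T$. Applying this to $G_t$ and using (9),

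$$\mathbb E\ln Z_t=\mathbb E\ln M_t(z_t^*)+\mathbb E\ln\frac1{\pi_t(z_t^*)}\le Rt+1+\ln T.\tag{10}$$

Take $m=\lceil1/R\rceil$ and reveal the tree one level at a time. Given the earlier levels, write $\pi=\pi_t$. Let $f_z$ be the next-letter density at the node $z$, with label marginal $\phi_z$. The labels on level $t$ have joint density $\zeta=\sum_z\pi(z)\phi_z(\omega_z)$. With $D_t:=\int\zeta\ln\zeta$, the chain rule and (10) give

$$\sum_{t<m}\mathbb ED_t\le3+\ln T.$$

The label of $z$ has marginal density $1+u_z$, where $u_z=\pi(z)(\phi_z-1)$. Relative entropy to a product measure is superadditive, and $(1+u)\ln(1+u)-u\ge\psi(u)/3$. Hence

$$\int\psi(\zeta-1)\le3D_t,\qquad\sum_z\pi(z)^2\!\int\psi(\phi_z-1)\le\sum_z\int\psi(u_z)\le3D_t.\tag{11}$$

To control the other part of the defect, we track $\|\pi_t\|_2^2$. Observing level $t$ updates $\pi$ to $\pi'(z)=\pi(z)\phi_z/\zeta$. Since posteriors form a martingale, this raises the expected squared norm by $\int\zeta\|\pi'-\pi\|_2^2$.

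We have $\zeta(\pi'-\pi)=u-(\zeta-1)\pi$. Where $|\zeta-1|\le\frac12$, each $|u_z|\le\frac32$, so the integrand is at most $6\sum_z\psi(u_z)+4\psi(\zeta-1)$. Elsewhere it is at most $2\zeta\le12\psi(\zeta-1)$. By (11), the expected increase is at most $54D_t$.

Splitting each node into its two children then lowers the squared norm by $\sum_z2\pi(z)^2f_z^0f_z^1/\zeta^2$. By Jensen's inequality over the labels other than $\omega_z$, the expected decrease is at least

$$\sum_z\pi(z)^2\int\frac{2f_z^0f_z^1}{1+\phi_z}.$$

The squared norm starts at $1$ and stays nonnegative. So these expected decreases sum to at most $1+54\sum_t\mathbb ED_t$. Considering $\phi\ge\frac12$ and $\phi<\frac12$ separately shows that

$$\min\{f^0,f^1\}\le\frac{6f^0f^1}{1+\phi}+\psi(\phi-1).$$

Together with (11), this yields

$$\sum_{t<m}\mathbb E\big[\pi_t(z_t^*)\operatorname{def}(f_{a+t+1})\big]=\sum_{t<m}\mathbb E\sum_z\pi_t(z)^2\operatorname{def}(f_z)\le C\ln2T.$$

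Separating ranks below and above $k$ gives $\mathbb P(\pi_t(z_t^*)<\theta)\le k\theta+T/k$ for every $k>0$. For $\theta=c_0^2/(64T)$ and the best $k$, this is $c_0/4$. By Markov's inequality, if $C_0$ is large, the expected fraction of positions with defect above $\kappa$ is at most $c_0/2$.

The correlation $\int(f_i^1-f_i^0)\cos2\pi\omega$ is at most $1$, and its mean is at least $4c_0-2\beta\ge3c_0$. So it is at least $c_0$ with probability at least $2c_0$. The expected fraction of all $n$ positions that are rigid is therefore at least $3c_0/2-o(1)$. This proves the lemma for windows of any fixed length. ∎

We may assume that $\kappa$ is smaller than any prescribed absolute constant. Otherwise both desired bounds follow from $|N|\le\frac14$.

For a rigid $f$, let $\hat x(\omega)$ maximize $f(\omega,\cdot)$. Call $(\omega,\hat x(\omega))$ the *majority point* over $\omega$, and the other point the *minority point*. We use three facts.

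- **(R1)** The minority points have $f$-mass at most $\kappa$, and $\int(\phi-2)_+\le\kappa$.
- **(R2)** At majority points $f\ge\frac14$, except on a set of measure at most $4\kappa$.
- **(R3)** If $s\le|t|\le\frac12$, then $\{\omega:\hat x(\omega+t)\ne\hat x(\omega)\}$ has measure at least $c_0s$.

The first two follow directly from the defect bound. For (R3), let $\chi=2\hat x-1$. Then $\|f^1-f^0-\chi\|_1\le\sqrt\kappa+3\kappa\le c_0/2$, so the first Fourier coefficient of $\chi$ has modulus at least $c_0/2$. Thus

$$\|\chi(\cdot+t)-\chi\|_1\ge|e^{2\pi\mathrm it}-1|\,c_0/2\ge2c_0s.$$

### 5.3 The Square-Root Integral

We now bias the noise toward jumps that cross the decision boundary. At the right frequency, these jumps create more entropy than the change of measure costs. Write $\nu*f$ for the density obtained by shifting the label by $t_J$ with $J\sim\nu$.

**Lemma 4.** *For every $\kappa$-rigid $f$ there is a kernel $\nu'(\cdot\mid e)$, depending on the letter $e$, with the following property. If $e\sim f$ is shifted by $t_J$ with $J\sim\nu'(\cdot\mid e)$, the resulting density $h$ satisfies*

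$$\Gamma:=H(h)-H(f)-\int f(e)\,D\big(\nu'(\cdot\mid e)\,\|\,\nu\big)\,de\ \ge\ (c\Lambda-\kappa)_+.$$

*Proof.* Let $\bar f=\nu*f$ and $\Gamma_0=H(\bar f)-H(f)$. This is the $\nu$-average of the divergences of the shifts of $f$ from $\bar f$. Hence

$$\Gamma_0\ge\nu_0D(f\|\bar f)\ge\tfrac12\int\Big(\sqrt f-\sqrt{\bar f}\Big)^2.$$

Since $\bar f\le2f+2(\sqrt f-\sqrt{\bar f})^2$, the minority points of $f$ have $\bar f$-mass at most $2\kappa+4\Gamma_0$.

For $j\in\mathcal J$ put $\theta_j:=\epsilon\sqrt{\nu_j}$, where $\epsilon$ is a small absolute constant. By (R3) and the doubling of the $s_j$, we can successively choose disjoint sets

$$V_j\subseteq\{\omega:\hat x(\omega-t_j)\ne\hat x(\omega)\},\qquad|V_j|=c_0s_j/2.$$

Delete $\omega$ from $V_j$ if $\bar f>\theta_j$ at the minority point over $\omega$, or if $f<\frac14$ at the majority point over $\omega-t_j$. By disjointness, (R2) and (7), the remaining sets satisfy

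$$\lambda:=\sum_j\theta_j|V_j|\ge c\Lambda-3\kappa-4\Gamma_0.\tag{12}$$

Set $w_j(e)=\theta_j/f(e)\le4\theta_j$ at the majority points over $V_j-t_j$, and $w_j(e)=0$ elsewhere. For small $\epsilon$, we have $\sum_jw_j\le\frac12$. Define

$$\nu'=\Big(1-\sum_jw_j\Big)\nu+\sum_jw_j\delta_j.$$

Then $h=\nu*(f-f^-)+f^+$. Here $f^-=f\sum_jw_j$, while $f^+$ equals $\theta_j$ at the minority points over $V_j$ and is zero elsewhere. Both have mass $\lambda$.

Gibbs' inequality gives $H(\bar f)\le-\int\bar f\ln h$, so

$$H(h)-H(\bar f)\ge-\int f^+\ln h+\int(\nu*f^-)\ln h.$$

At the minority points over $V_j$, we have $h\le2\theta_j$. If $f^-(e)>0$, then $(f-f^-)(e)\ge\frac18$, so $h\ge\nu_k/8$ at the shift of $e$ by $t_k$. The last integral is therefore at least $-\lambda(H(\nu)+\ln8)\ge-C\lambda$. Finally,

$$D(\nu'\|\nu)\le\sum_j(\nu_j+w_j)\ln\Big(1+\frac{w_j}{\nu_j}\Big)\le\sum_jw_j\Big[1+\ln\Big(1+\frac{4\theta_j}{\nu_j}\Big)\Big].$$

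Combining these estimates,

$$\Gamma\ge\Gamma_0+\sum_j\theta_j|V_j|\Big[\ln\frac1{2\theta_j+8\theta_j^2/\nu_j}-C\Big],$$

where $C$ does not depend on $\epsilon$. The denominator is at most $10\epsilon$, so each bracket is at least $1$ for small $\epsilon$. Thus $\Gamma\ge\Gamma_0+\lambda/4\ge0$, and (12) finishes the proof. ∎

Apply the lemma to the clean densities $f_i$ in a window of length $L$, and use $\nu'=\nu$ at positions that are not rigid. In the latter case $\Gamma\ge0$, because averaging shifts cannot lower entropy.

Let $\mathbb P'$ be the law in which the indices $J_i$ in the window are drawn from these kernels. The law of $(\mathcal S,Y)$ and of the off-path labels is unchanged. For the noisy guesser, the variational formula for relative entropy gives

$$\ln T\ge\ln\mathbb EG_L\ge\mathbb E'\ln G_L-D(\mathbb P'\|\mathbb P).$$

Write $\mathcal F=(a,\mathcal S,Y_{\le a},J_{\le a})$. Then

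$$\mathbb E'\ln G_L+\ln(1+L)\ \ge\ H'(z_L^*\mid\mathcal F,\text{tree})\ \ge\ H'(\tilde Y_{a+1},\dots,\tilde Y_{a+L}\mid\mathcal F)\ \ge\ \mathbb E\sum_{i=a+1}^{a+L}H(h_i).$$

The first step is Gibbs' inequality, using $\sum_{k\le2^L}1/k\le1+L$. The second holds because the tree has entropy at most zero and its off-path labels are uniform. The third uses the chain rule and conditions additionally on the earlier clean letters and indices.

The divergence $D(\mathbb P'\|\mathbb P)$ is the sum of the expected kernel divergences. By (9) and Lemmas 3 and 4,

$$\ln T+\ln(1+L)\ge\mathbb E\sum_i\big(\Gamma_i+H(f_i)\big)\ge L\big(c_0(c\Lambda-\kappa)_+-R\big).$$

Since $L$ is arbitrary, $\Lambda\le C\kappa$. This is the first bound of Theorem 3.

### 5.4 The Truncated Second Moment

Now let $T\le3$, so that $R\le\kappa\le CR$, and let $f_i$ refer to the noisy process. We show that a single jump of size $s$ can hide among order $sm$ positions of a window of length $m$.

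Take $m=\lceil\epsilon/\kappa\rceil$ for a new small absolute constant $\epsilon$. We may assume $\kappa\le\epsilon$, so $m\kappa\le2\epsilon$. Say that an *alarm* occurs at $i$ if $f_i$ is rigid and $\tilde Y_i$ is a minority point. Let $\mathcal B$ be the event that the window contains an alarm or that $M_m(z_m^*)>A:=e^{1/\epsilon}$.

By (10) and $-Z\ln Z\le1/e$, we have $\mathbb E(\ln Z_m)_+\le5$. Since $M_m\le Z_m$, Markov's inequality and (R1) give $\mathbb P(\mathcal B)\le7\epsilon$.

Fix $j\in\mathcal J$ with $s:=s_j\ge C_1/m$, where the large constant $C_1$ is chosen after $\epsilon$. In particular, $sm\ge1$ and $5\kappa\le c_0s/2$.

**Many positions are vulnerable.** Let $g_i$ be the density of the clean letter $Y_i$ given $\mathcal S$ and the noisy past. Then $f_i=\nu*g_i$, so $g_i\le2f_i\le4+2(\phi_i-2)_+$. Substituting this bound into the nonzero shifts in $f_i=\nu*g_i$ gives

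$$g_i\ge f_i-4\beta-2\sum_{k\in\mathcal J}\nu_k\big(\phi_i(\cdot-t_k)-2\big)_+.$$

If $f_i$ is rigid, the last term has integral at most $2\beta\kappa$ over $\mathbb T$. By (R2) and $\beta\le1/64$, we get $g_i\ge\frac18$ at majority points outside a set of measure $5\kappa$.

By (R3), we can therefore choose a set $P_i$ of majority points of measure $c_0s/2$, on which $g_i\ge\frac18$, and which the jump $t_j$ sends to minority points. This choice depends only on $\mathcal S$ and the noisy past. Put $P_i=\emptyset$ if $f_i$ is not rigid.

Let $I_i$ indicate that $J_i=0$ and $Y_i\in P_i$. Summing over the window, Lemma 3 gives

$$\mathbb E\sum_iI_i\ge c_0^2sm/32.$$

Also $I_i\le\mathbf 1[\tilde Y_i\in P_i]$. By (R1), the latter has conditional mean at most $c_0s+\kappa\le s$ given the noisy past. Hence $\mathbb E(\sum_iI_i)^2\le2(sm)^2$. By Cauchy–Schwarz, for small enough $\epsilon$,

$$\mathbb E\Big[\sum_iI_i;\ \mathcal B^c\Big]\ge c_1sm,\qquad c_1:=c_0^2/64.\tag{13}$$

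**The guesser cannot cover them all.** Condition on $a$, $\mathcal S$ and the first $a$ noisy letters. Consider the law of the pair consisting of the true continuation and the noisy window tree. Let $\sigma_i$ be the part of this law arising from the event $\{I_i=1\}\cap\mathcal B^c$. Its density is at most $A$.

Let $\sigma_i'$ be the image of $\sigma_i$ under adding $t_j$ to the label of $X^{i-1}$. This map preserves the reference measure, so $\sigma'_i$ also has density at most $A$. The map corresponds to changing the independent index $J_i$ from $0$ to $j$. The actual law therefore dominates $\nu_j\sigma_i'$.

Under $\sigma_i'$, the first alarm in the window is at $i$. So the measures $\sigma'_i$ are carried by disjoint sets. It follows that the actual law dominates $\nu_j\sum_i\sigma_i'$, and that $\sum_i\sigma'_i$ has density at most $A$.

For each tree, at most $k$ continuations have rank at most $k$. Thus $\{G_m\le k\}$ has reference measure at most $k$. Averaging over the conditioning and using (13),

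$$\mathbb P(G_m>k)\ge\nu_j(c_1s_jm-Ak).$$

Put $k_j=c_1s_jm/(2A)$, which is at least $1$ when $C_1$ is large. The intervals $(k_j/2,k_j]$ are disjoint, and each contains at least $k_j/4$ integers. On the $j$th interval the probability above is at least $\nu_jAk_j$. By (9) and (7),

$$\eta\ge\sum_{k\ge1}\mathbb P(G_m>k)\ge cm^2\sum_{j\in\mathcal J:\,s_j\ge C_1/m}\nu_js_j^2\ge c\,\mathcal L(2C_1/m).$$

Since $1/m\le CR$, the scaling bound (1) gives $\mathcal L(CR)\le\eta$ for a large enough absolute $C$. This completes the proofs of Theorems 3 and 1. ∎

## 6 Reproducible Generation

Suppose one machine samples a text token by token from its model, using shared randomness and calling the model only along that text. It then writes a log, from which a second machine must reproduce the text with vanishing error. Assume that along every fixed string the second model is stochastically bounded by $\Delta\in[0,1]$.

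**Corollary 1.** *If $\Lambda$ is below an absolute constant, the optimal worst-case log length per token with waste $1$ is $\Theta(\Lambda)$.*

*Proof.* Sample by choosing the token that minimizes $\xi_k/p_k$, with one clock vector per context. Given the resulting text, the clocks have exactly the law used in Section 4.1 with $\mu=0$. Log only the checks and the final hash. By (3) and (6), a check rate of order $\Lambda$ gives waste at most $1$.

Conversely, use the models of Section 5. Given the sampler's randomness and the past, each new label is uniform, so $Y$ has nonnegative conditional entropy. Revealing a log of expected length $Rn$ therefore leaves (8) valid. The off-path labels remain independent, and the rest of the proof applies unchanged. ∎

## 7 Future Work

Our results are asymptotic in the message length, and we have not optimized the constants or tested BRACE experimentally. A practical version would need a pseudorandom replacement for the shared table and a seed-delivery code that performs well on short messages.

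Theorem 1 is a worst-case statement about one long context. A batch of independent streams may permit a smaller loss, because checks can be shared between streams. Long bursts of mismatch are also described poorly by independent dominating variables, and it would be useful to know what replaces $\Lambda$ in that case.

## Appendix A: Proof of Lemma 1

We use the simulation method of Sriramu et al. (2024), with a random permutation to handle unequal biases. Entropies in this appendix are in bits, and $h_2$ is the binary entropy function.

We need the following polarization theorem [Guruswami & Xia (2013); see also Guruswami & Velingker (2015), Section 2]. Take $B=2^t$ independent copies of a pair consisting of a bit and finite-valued side information. Let $V_1,\dots,V_B$ be the image of the bits under Arıkan's invertible polar transform. Let $H_k$ be the entropy of $V_k$ given $V_1,\dots,V_{k-1}$ and all the side information. Then, for an absolute $\gamma_0>0$,

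$$\frac1B\sum_kH_k(1-H_k)\le B^{-\gamma_0}.\tag{14}$$

First suppose that the encoder knows biases $\theta_1,\dots,\theta_n$ and wants the decoder to obtain independent bits with these biases. Let $B$ be the largest power of two not exceeding $n^{1/4}$. Apply a shared random permutation to the positions and divide them into blocks of size $B$. Sample and send the fewer than $B$ leftover bits directly.

In each block, the encoder generates the transformed bits successively as $V_k=\mathbf 1[W_k<\pi_k]$. Here the $W_k$ are shared uniform variables, and $\pi_k$ is the conditional probability that $V_k=1$ given the earlier $V$'s and the block's biases. Successive cancellation computes these probabilities in polynomial time [Arıkan (2009)].

The encoder sends the corrections $V_k\oplus\mathbf 1[W_k<\frac12]$. The decoder recovers $V$ and inverts the transform, obtaining bits with exactly the required law.

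The $k$th correction equals $1$ with probability $e_k=\mathbb E|\pi_k-\frac12|$. For each $k$, encode these corrections across all blocks by their number of ones and their index among strings of that weight. By concavity, this costs at most $(n/B)h_2(e_k)+O(\log n)$ bits in expectation.

Let $\bar e_k$ be the corresponding probability when a block's biases are sampled with replacement. Then $|e_k-\bar e_k|\le B^2/n$. In that model (14) applies with the biases as side information, and

$$H_k=\mathbb Eh_2(\pi_k),\qquad\sum_k(1-H_k)=\frac Bn\sum_i\big(1-h_2(\theta_i)\big).$$

We claim that

$$h_2(\bar e_k)\le1-H_k+2\big(H_k(1-H_k)\big)^{1/4}.$$

If $H_k\le\frac12$, the right side is at least $1$. Otherwise Pinsker's inequality gives $\bar e_k\le\sqrt{H_k(1-H_k)}$, and the claim follows from $h_2(e)\le2\sqrt e$.

Subadditivity of $h_2$ also gives $h_2(e_k)\le h_2(\bar e_k)+2B/\sqrt n$. By (14) and Jensen's inequality, the total expected cost is at most

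$$\sum_i\big(1-h_2(\theta_i)\big)+O(n^{1-\gamma})$$

bits, for an absolute $\gamma>0$.

Now apply this procedure successively to the $b$ bit positions of the seeds, with fresh randomness each time. At each stage, let $\theta_i$ be the conditional bias of the next bit of a uniform element of $S_i$, given the bits already generated. The resulting $U_i$ lies in $S_i$. By the chain rule, the expected values of $1-h_2(\theta_i)$ sum over the stages to $b-\log_2|S_i|$. Summing over $i$ and converting to nats proves the lemma. ∎
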